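\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\operatorname{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mc}{\mathcal}
\newcommand{\bs}{\mathbf}

\begin{document}
\title{A Unified Coding Theorem for Acyclic Networks with Structured Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a single-letter achievability theorem for acyclic discrete memoryless networks with finite alphabets, in which the nodes may share linear codes over arbitrary finite rings and decode linear combinations of codewords. Lee and Chung left such an extension of their unified random coding bound open. The resulting condition is short: at each node, the part to be decoded must be the unique minimizer of one submodular function.

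The theorem contains the Lee--Chung bound, read with one necessary condition that its statement leaves implicit, and can exceed it by an arbitrarily large factor. For every $\delta\in(0,1)$, there is a four-node diamond network in which the theorem attains the capacity $\delta$, whereas no choice of parameters in the Lee--Chung bound gives more than $2\delta^2$. We also add stationary states to the theorem, following an idea of Salek and Smith for broadcast channels. When achievability means convergence of the joint type, the closure of the extended region is exactly the achievable set, for every such network. The auxiliary alphabets are finite, but their sizes are not bounded.
\end{abstract}

\section{Introduction}

Most achievability proofs in network information theory are assembled from a few operations, so it is natural to look for one theorem that covers them all. Lee and Chung \cite{LC} gave such a theorem for unstructured random codes. They describe a problem by an acyclic discrete memoryless network (ADMN) and a target distribution, and they combine superposition, nonunique decoding, compression and symbolwise maps. Liu and Li \cite{LL} later proved a one-shot counterpart, and note that its asymptotic form is not as strong as the bound of \cite{LC}.

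Codes with algebraic structure lie outside these results. They give gains in distributed computation \cite{KM,KP,Lal,HSP}, in computation over multiple access channels \cite{NG,PP}, and in channels with distributed states \cite{PZ}. Joint typicality tools for such codes were developed by Padakandla and Pradhan \cite{PP} and by Lim, Feng, Pastore, Nazer and Gastpar \cite{Lim1,Lim2}, for particular single-hop problems. The conclusion of \cite{LC} raises the problem of including structured codes in the unified theorem, and expects that the rate expression could become unwieldy. The discussion in \cite{Lim2} also points to a theorem for arbitrary networks as a goal. The difficulty is that codewords of a shared linear code are dependent, and a relay passes this dependence on to all later nodes.

We solve this problem for finite alphabets. The results are as follows.
\begin{itemize}
\item Theorem~\ref{thm:main} is a coding theorem for every ADMN, with any number of shared or private linear codes over finite rings. Corollary~\ref{cor:sec} adds a strong secrecy constraint.
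\item Theorem~\ref{thm:contain} shows that the special case with no shared codes already contains \cite[Theorem~1]{LC}. We read that theorem with the implicit condition (\ref{eq:L3}), without which it is false.
\item Theorem~\ref{thm:gap} shows that the gain over \cite{LC} is unbounded on four nodes with binary channel inputs. This remains true if \cite{LC} is applied to any fixed number of network uses at a time.
\item Theorem~\ref{thm:exact} extends Theorem~\ref{thm:main} by stationary states. Up to closure, the extension characterizes the distributions to which the joint type can be made to converge.
\end{itemize}

The last result is motivated by recent work on the broadcast channel. Huang, Liu and Liu \cite{HLL} showed that Marton's inner bound, one of the bounds recovered in \cite{LC}, is not tight. Salek and Smith \cite{SS} then made it tight by adding stationary auxiliary variables. Theorem~\ref{thm:exact} carries their idea to all ADMNs. As in \cite{SS}, the converse stores a block code in the states, so it gives no cardinality bound. Li \cite{Li} had earlier characterized general network capacity regions by a formula with alternating quantifiers. Table~\ref{tab} compares these approaches.

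\begin{table}[h]
\caption{Scope of related coding theorems}\label{tab}
\centering
\begin{tabular}{|l||l|l|}\hline
Approach & Networks & Type of result\\ \hline\hline
\cite{LC,LL} & all ADMNs & inner bound, unstructured codes\\ \hline
\cite{KP,Lal} & distributed source coding & inner bound, group or linear codes\\ \hline
\cite{PP,Lim1,Lim2} & multiple access channels & inner bound, nested linear codes\\ \hline
\cite{SS} & two-receiver broadcast channels & exact up to closure, stationary states\\ \hline
Theorem~\ref{thm:main} & all ADMNs & inner bound, codes over finite rings\\ \hline
Theorem~\ref{thm:exact} & all ADMNs & exact for joint types up to closure, stationary states\\ \hline
\end{tabular}
\end{table}

Several tools in our proofs are known. Comparing a code with an i.i.d.\ experiment is the method of Yassaee, Aref and Gohari \cite{YAG}, and sampling under a hash constraint is also the encoder of Muramatsu and Miyake \cite{MM}. Both use independent hash functions. Decoding errors are sorted by subspaces in \cite{Lal,Lim2} and by subgroups in \cite{KP,SP}. Our covering estimate follows the proof of the leftover hash lemma \cite{ILL}. The new element in Theorem~\ref{thm:main} is to represent the knowledge of each node by a quotient of one module. Decoding, superposition and compression then become conditions on the same lattice of submodules, and the dependence created by a shared code can be handled one node at a time.

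Section~\ref{sec:frame} describes the model. Section~\ref{sec:main} proves the main theorem and gives examples. Section~\ref{sec:LC} recovers the Lee--Chung bound, Section~\ref{sec:relay} treats relay networks, and Section~\ref{sec:stat} presents the stationary extension. Section~\ref{sec:concl} concludes. Two lemmas are proved in the appendix.

\subsection{Notation}
All alphabets are finite and logarithms are to base 2. We write $[1:k]=\{1,\dots,k\}$ and $X^k=(X_1,\dots,X_k)$. Bold letters are sequences of length $n$. For an index set $I$, we write $Z_I=(Z_i)_{i\in I}$ for variables, $s(I)=\sum_{i\in I}s_i$ for numbers, and $\Gamma_I=\bigcup_{i\in I}\Gamma_i$ for sets. For sets we also write $W^k=W_1\cup\dots\cup W_k$. A sequence is $\epsilon$-typical for $p$ if the frequency of each symbol $x$ is within $\epsilon p(x)$ of $p(x)$ \cite{EK}. Total variation distance is $\|\cdot\|$. A quantity is exponentially small if it is at most $2^{-cn}$ for some $c>0$ and all large $n$.

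\section{Unified Framework}\label{sec:frame}

\subsection{Network model}
We use the model of \cite{LC}. An $N$-node ADMN consists of channels $p(y_k|x^{k-1},y^{k-1})$, $k\in[1:N]$, each used memorylessly $n$ times. The nodes act in order. Node $k$ observes the whole block $\bs Y_k$ and maps it to $\bs X_k$. Messages, sources and states are components of the $Y_k$, and estimates are components of the $X_k$. A message of rate $R$ is a source of entropy $R$.

A pmf $p^*(x^N,y^N)$ is \emph{achievable} if there is a sequence of codes such that, for every $\epsilon>0$, the tuple $(\bs X^N,\bs Y^N)$ is $\epsilon$-typical for $p^*$ with probability tending to one.

\subsection{Layers and submodules}
A \emph{layer} consists of a finite ring $\mc R_\ell$ with identity, not necessarily commutative, a finite left $\mc R_\ell$-module $G_\ell$, and a weight $\rho_\ell\ge0$. The basic example is a vector space over a finite field. Given finitely many layers, regard $G=\prod_\ell G_\ell$ as a module over $\prod_\ell\mc R_\ell$. Its submodules are the products $K=\prod_\ell K_\ell$ of submodules $K_\ell\subseteq G_\ell$. Write $[u]_K$ for the coset $u+K$, and define
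\begin{equation}
\sigma(K)=\sum_\ell\rho_\ell\log|G_\ell/K_\ell|.
\end{equation}
This will be the rate of the parity checks that constrain $[u]_K$. It satisfies $\sigma(K)+\sigma(K')=\sigma(K\cap K')+\sigma(K+K')$.

\section{Unified Coding Theorem}\label{sec:main}

The scheme can be summarized as follows.
\begin{itemize}
\item Codebook generation: Each layer has one random parity-check matrix and one random syndrome, known to all nodes. Together they define a coset code in $G^n$.
\item Node operation: The nodes jointly build one codeword of this code. Node $k$ learns it modulo a submodule $E_k$. It decodes the part already fixed by earlier nodes, chooses the rest according to its observation, and generates its channel input.
\end{itemize}
A \emph{parameter set} consists of:
\begin{enumerate}
\item finitely many layers and a time-sharing pmf $p(q)$;
\item submodules $E_1,\dots,E_N$ of $G$ with intersection $\{0\}$, from which we define
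\[
J_0=G,\qquad J_k=J_{k-1}\cap E_k,\qquad D_k=E_k+J_{k-1};
\]
\item conditional pmfs $p(u_k,x_k|v_k,y_k,q)$, where $v_k$ is a coset of $D_k$ and $u_k$ is a coset of $E_k$ contained in $v_k$.
\end{enumerate}
These define the joint pmf
\begin{equation}\label{eq:joint}
p(q)\prod_{k=1}^N p(y_k|x^{k-1},y^{k-1})\,p(u_k,x_k|v_k,y_k,q),
\end{equation}
where $v_k$ is the coset of $D_k$ containing $u_1\cap\dots\cap u_{k-1}$, and $v_1=G$. This is well defined by induction. If $u_1\cap\dots\cap u_{k-1}$ is a coset of $J_{k-1}$, then it meets $u_k$ because $D_k=E_k+J_{k-1}$, and the intersection is a coset of $J_k$. Hence $U_1\cap\dots\cap U_N$ is a single element $U\in G$, with $U_k=[U]_{E_k}$ and $V_k=[U]_{D_k}$.

\begin{theorem}\label{thm:main}
For an $N$-node ADMN, let $p^*$ be the $(X^N,Y^N)$-marginal of (\ref{eq:joint}). Then $p^*$ is achievable if, for every $k\in[1:N]$ and all submodules $K$ in the indicated ranges,
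\begin{align}
H([U]_{D_k}\,|\,[U]_K,Y_k,Q)&<\sigma(D_k)-\sigma(K), && K\supsetneq D_k,\label{eq:dec}\\
H([U]_K\,|\,[U]_{D_k},Y_k,Q)&>\sigma(K)-\sigma(D_k), && E_k\subseteq K\subsetneq D_k.\label{eq:cov}
\end{align}
If common and private randomness are allowed, the law of $(\bs X^N,\bs Y^N)$ can moreover be made exponentially close in total variation to the i.i.d.\ law $(p^*)^n$.
\end{theorem}

\begin{remark}
Inequalities (\ref{eq:dec}) and (\ref{eq:cov}) govern decoding and compression, respectively. Together they say that $D_k$ is the unique minimizer of
\[
\Phi_k(K)=H([U]_K|Y_k,Q)-\sigma(K)
\]
over $K\supseteq E_k$. Indeed, both read $\Phi_k(K)>\Phi_k(D_k)$. The pair $([U]_K,[U]_{K'})$ is equivalent to $[U]_{K\cap K'}$, and each member determines $[U]_{K+K'}$. Therefore $\Phi_k(K)+\Phi_k(K')\ge\Phi_k(K\cap K')+\Phi_k(K+K')$. Taking $K'=D_k$ covers the submodules $K$ that are not comparable with $D_k$.
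\end{remark}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Fix a parameter set satisfying (\ref{eq:dec}) and (\ref{eq:cov}).

\subsubsection{Codebook generation}
Let $m_\ell=\lfloor n\rho_\ell\rfloor$, and put $\widehat K=\prod_\ell K_\ell^{m_\ell}$ for each submodule $K$. Draw independent uniform matrices $\mathsf H_\ell\in\mc R_\ell^{m_\ell\times n}$. Define $h:G^n\to\widehat G$ by applying $\mathsf H_\ell$ to the component in $G_\ell^n$. Since $h(K^n)\subseteq\widehat K$, it induces additive maps $(G/K)^n\to\widehat G/\widehat K$, also written $h$. Independently, draw $F$ uniformly from $\widehat G$ and draw $\bs Q$ i.i.d. Give $(\bs Q,h,F)$ to all nodes, and write $F_K=F+\widehat K$.

The following lemma is proved in Appendix~\ref{app:hash}.
\begin{lemma}\label{lem:hash}
Let $(\bs U,\bs W)$ be i.i.d.\ copies of $(U,W)$ with $U\in G$, independent of $h$. Let $E\subseteq D$ be submodules.

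(a) Suppose $H([U]_D|[U]_K,W)<\sigma(D)-\sigma(K)$ for all $K\supsetneq D$. Then $[\bs U]_D$ can be recovered from $(h,h([\bs U]_D),\bs W)$ with exponentially small error probability.

(b) Suppose $H([U]_K|[U]_D,W)>\sigma(K)-\sigma(D)$ for all $E\subseteq K\subsetneq D$. Consider the conditional law of $h([\bs U]_E)$ given $(h,[\bs U]_D,\bs W)$. Its expected distance from the uniform law on the cosets of $\widehat E$ contained in $h([\bs U]_D)$ is exponentially small.
\end{lemma}

\subsubsection{Operation at node $k$}
The node applies the decoder of Lemma~\ref{lem:hash}(a), with $D=D_k$ and $W=(Y_k,Q)$, to $(h,F_{D_k},\bs Y_k,\bs Q)$. Call the result $\tilde{\bs v}_k$. It then draws $(\bs U_k,\bs X_k)$ from
\[
\prod_{i=1}^n p(u_{k,i},x_{k,i}|\tilde v_{k,i},y_{k,i},q_i)
\]
conditioned on $h(\bs u_k)=F_{E_k}$, and sends $\bs X_k$. If this event has probability zero, it uses fixed sequences.

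\subsubsection{Error analysis}
We compare the scheme with an \emph{ideal experiment}. There, all single-letter variables are i.i.d.\ according to (\ref{eq:joint}), $h$ is independent of them, and $F=h(\bs U)$. In both experiments let
\[
\mathsf T_k=\big(\bs Q,h,F_{J_k},(\bs Y_j,\bs U_j,\bs X_j)_{j\le k}\big),
\]
and let $\Delta_k$ be the distance between the two laws of $\mathsf T_k$. Since $F_{J_0}$ is constant, $\Delta_0=0$.

For laws $P,P'$ and kernels $\Lambda,\Lambda'$, the resulting joint laws satisfy
\[
\|P\Lambda-P'\Lambda'\|\le\|P-P'\|+\E_P\|\Lambda-\Lambda'\|.
\]
We apply this, with $P$ the ideal law, to three steps leading from $\mathsf T_{k-1}$ to $\mathsf T_k$.

First, adjoin $\bs Y_k$. In both experiments the kernel is the channel.

Second, adjoin $F_{E_k}$. Together with $F_{J_{k-1}}$, this is equivalent to $F_{J_k}$. In the scheme, node $j<k$ uses $F$ only through $F_{E_j}$, which is a function of $F_{J_{k-1}}$. Given $(\mathsf T_{k-1},\bs Y_k)$, the syndrome $F$ is therefore uniform on the coset $F_{J_{k-1}}$. Since $\widehat J_{k-1}+\widehat E_k=\widehat D_k$, it follows that $F_{E_k}$ is uniform on the cosets of $\widehat E_k$ contained in $F_{D_k}$.

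In the ideal experiment, $F_{J_{k-1}}$ is a function of $h$ and $\bs U_1,\dots,\bs U_{k-1}$. So, given $(\mathsf T_{k-1},\bs Y_k)$, the pair $(\bs U_k,\bs X_k)$ has the product law determined by $(\bs V_k,\bs Y_k,\bs Q)$. Here $F_{E_k}=h(\bs U_k)$ and $F_{D_k}=h(\bs V_k)$. By (\ref{eq:cov}) and Lemma~\ref{lem:hash}(b), the expected distance between the two kernels is exponentially small.

Third, adjoin $(\bs U_k,\bs X_k)$. The ideal kernel is the product law just described, conditioned on $h(\bs U_k)=F_{E_k}$. This is the kernel of the scheme whenever $\tilde{\bs v}_k=\bs V_k$. By (\ref{eq:dec}) and Lemma~\ref{lem:hash}(a), the ideal probability of the contrary is exponentially small.

By induction, $\Delta_N$ is exponentially small, which proves the last claim. By Chebyshev's inequality, an i.i.d.\ block is $n^{-1/3}$-typical with probability tending to one. The same then holds in the scheme. Fixing the best value of all common and private randomness gives deterministic codes that achieve $p^*$.
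\end{IEEEproof}

Independent codes for separate variables give the following special case.

\begin{corollary}\label{cor:unstr}
Let $W_1,\dots,W_N$ be disjoint index sets, let $I_k\subseteq W^{k-1}$, and let $s_i\ge0$ for $i\in W^N$. The $(X^N,Y^N)$-marginal of
\[
p(q)\prod_k p(y_k|x^{k-1},y^{k-1})\,p(z_{W_k},x_k|z_{I_k},y_k,q)
\]
is achievable if, for all $k$,
\begin{align}
H(Z_S|Z_{I_k\setminus S},Y_k,Q)&<s(S), &&\emptyset\ne S\subseteq I_k,\label{eq:udec}\\
H(Z_T|Z_{I_k},Y_k,Q)&>s(T), &&\emptyset\ne T\subseteq W_k.\label{eq:ucov}
\end{align}
\end{corollary}
\begin{IEEEproof}
For each $i$, embed the alphabet of $Z_i$ in a field $G_i=\mc R_i$ and put $\rho_i=s_i/\log|G_i|$. Each submodule consists of the vectors vanishing on some index set. Let $E_k$ correspond to $I_k\cup W_k$. Then $D_k$ corresponds to $I_k$.
\end{IEEEproof}

We next give examples with shared codes. In them $Q$ is constant.

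\subsection{Linear combinations of codewords}
\begin{example}[One sum]
Take one layer $G=\F^{N-1}$ over a field $\F$. Let $E_k=\{u:u_k=0\}$ for $k<N$, and let $E_N=\{u:\sum_k u_k=0\}$. Eliminating the weight leaves the condition
\begin{equation}\label{eq:sum}
H(U_1+\dots+U_{N-1}|Y_N)<\min_{k<N}H(U_k|Y_k),
\end{equation}
valid for any ADMN and any $p(u_k,x_k|y_k)$. Vectors over a field can be treated as elements of an extension field.

For two sources $Y_1,Y_2$ and a multiple access channel, take $U_k=(Y_k,C_k)$ with $(C_k,X_k)$ independent of $Y_k$. Then (\ref{eq:sum}) becomes
$H(Y_1+Y_2)<\min_kH(C_k)-H(C_1+C_2|Y_3)$, as in \cite{PP}.

For the doubly dirty channel $Y_3=X_1+S_1+X_2+S_2$, where $Y_k=(M_k,S_k)$, take $U_1=(X_1+S_1,M_1,0)$ and $U_2=(X_2+S_2,0,M_2)$, with $X_k$ independent of $Y_k$. Then (\ref{eq:sum}) becomes $R_1+R_2<\min_kH(X_k)$, as in \cite{PZ}.
\end{example}

\begin{example}[Nested codes and simultaneous decoding \cite{Lim2}]
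Let nodes $1,\dots,t$ choose $C_1,\dots,C_t\in\F$, and let $s_1\ge\dots\ge s_t>s_{t+1}=0$. For each $\ell$ with $s_\ell>s_{\ell+1}$, use a layer $\F^\ell$ that holds $(C_1,\dots,C_\ell)$, with $\rho_\ell\log|\F|=s_\ell-s_{\ell+1}$. Then (\ref{eq:cov}) reduces to $s_k<H(C_k|Y_k)$.

For a space $\mc A$ of linear forms, let $\mc A_\ell$ be the subspace involving only the first $\ell$ variables, and put $\tau(\mc A)=\sum_\ell(s_\ell-s_{\ell+1})\dim\mc A_\ell$. This is the largest $\sigma(K)$ among the $K$ whose defining forms span $\mc A$. So (\ref{eq:dec}) lets a later node with observation $Y$ decode the combinations $\mc B(C)$ if
\begin{equation}\label{eq:nested}
H(\mc B(C)|\mc A(C),Y)<\tau(\mc B)-\tau(\mc A)\qquad\text{for all }\mc A\subsetneq\mc B.
\end{equation}
For independent $C_k$ and codebook rates $H(C_k)-s_k$, the condition of \cite[Theorem~1]{Lim2} requires the following. Each $\mc A$ must have a complement $\mc A'$ in $\mc B$ such that the left side of (\ref{eq:nested}) is less than $s(T)$ for every information set $T$ of $\mc A'$. The positions where $\dim\mc A'_\ell$ jumps form one such set, and for it $s(T)=\tau(\mc A')\le\tau(\mc B)-\tau(\mc A)$. Thus that condition implies (\ref{eq:nested}), which is now available at any node of an ADMN.
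\end{example}

\subsection{Secrecy constraints}
As in \cite{YAG}, approximation in total variation also yields secrecy.

\begin{corollary}\label{cor:sec}
Under the hypotheses of Theorem~\ref{thm:main}, let $M$ and $Z$ be functions of $(X^N,Y^N)$. Suppose some submodule $D$ satisfies $I(M;Z,[U]_D|Q)=0$ and
\[
H([U]_K|[U]_D,M,Z,Q)>\sigma(K)-\sigma(D)\qquad\text{for all }K\subsetneq D.
\]
Then $p^*$ is achieved by codes with only private randomness for which $I(\bs M;\bs Z)\to0$.
\end{corollary}
\begin{IEEEproof}
Modify the ideal experiment by drawing $F$ uniformly from the coset $h([\bs U]_D)$. In the modified experiment, $I(\bs M;\bs Z|\bs Q,h,F)=0$. By Lemma~\ref{lem:hash}(b) with $E=\{0\}$ and the bound on $\Delta_N$, its law of $(\bs M,\bs Z,\bs Q,h,F)$ is exponentially close to that of the scheme. This tuple takes $2^{O(n^2)}$ values, so continuity of entropy gives $I(\bs M;\bs Z|\bs Q,h,F)\to0$ in the scheme. Fix the value of $(\bs Q,h,F)$ that minimizes the sum of the leakage and the probability of not being $n^{-1/3}$-typical.
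\end{IEEEproof}

\section{Recovering the Lee--Chung Bound}\label{sec:LC}

We first restate \cite[Theorem~1]{LC}, writing $C_j$ for its auxiliary variables. There are indices $i$ with rates $r_i\ge0$. Codebook $j$ is addressed by a set $\Gamma_j$ of indices. It is superposed on a set $A_j\subseteq[1:j-1]$ of codebooks, where $\Gamma_{A_j}\subseteq\Gamma_j$. Node $k$ compresses with the codebooks in $\mc W_k$, and these sets are disjoint. It decodes $\mc D_k\subseteq\mc W^{k-1}$ uniquely and $\mc B_k\subseteq\mc W^{k-1}\setminus\mc D_k$ nonuniquely. Each of $\mc D_k$, $\mc D_k\cup\mc B_k$ and $\mc D_k\cup\mc W_k$ contains $A_j$ whenever it contains $j$. Put
\[
W_k=\Gamma_{\mc W_k}\setminus\Gamma_{\mc D_k},\qquad P_k=\Gamma_{\mc D_k\cup\mc B_k}.
\]
The $W_k$ are required to be disjoint. The joint law is generated by the channels, pmfs $p(c_{\mc W_k}|c_{\mc D_k},y_k)$ and maps $x_k(c_{\mc D_k},c_{\mc W_k},y_k)$.

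Let $a_j=H(C_j|C_{A_j})$. By the chain rule, the two families of inequalities in \cite{LC} are
\begin{align}
r(S)&<a(\mc S)-H(C_{\mc S}|C_{(\mc D_k\cup\mc B_k)\setminus\mc S},Y_k),\label{eq:L1}\\
r(T)&>a(\mc T)-H(C_{\mc T}|C_{\mc D_k},Y_k).\label{eq:L2}
\end{align}
Here $S\subseteq P_k$ meets $\Gamma_{\mc D_k}$, $T\subseteq W_k$ is nonempty, and
\[
\mc S=\{j\in\mc D_k\cup\mc B_k:\Gamma_j\cap S\ne\emptyset\},\qquad
\mc T=\{j\in\mc W_k:\Gamma_j\subseteq T\cup\Gamma_{\mc D_k}\}.
\]

One further condition is implicit. Let $\mc O_k=\{j\in\mc W_k:\Gamma_j\subseteq\Gamma_{\mc D_k}\}$ be the codebooks in which node $k$ has no index to choose. The right side of (\ref{eq:L2}) must vanish for $T=\emptyset$. Equivalently, on the support,
\begin{equation}\label{eq:L3}
p(c_{\mc O_k}|c_{\mc D_k},y_k)=\prod_{j\in\mc O_k}p(c_j|c_{A_j}).
\end{equation}
Otherwise the choice $\Gamma_1=\emptyset$, $C_1=Y_1$, $\mc W_1=\mc D_2=\{1\}$ would deliver $Y_1$ to node 2 without a channel. Condition (\ref{eq:L3}) is vacuous when every codebook has a new index.

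\begin{theorem}\label{thm:contain}
If $p^*$ is induced by Lee--Chung parameters satisfying (\ref{eq:L1})--(\ref{eq:L3}), then $p^*$ is induced by parameters satisfying Corollary~\ref{cor:unstr}, and hence Theorem~\ref{thm:main}.
\end{theorem}

\begin{remark}
The proof splits each codeword symbol into additive shares, one for each of its indices. It builds on two known ideas: superposition can be replaced by a function of independent variables \cite{WSBK}, and nonunique decoding can be replaced by unique decoding of a suitable set \cite{BP}.
\end{remark}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:contain}]
Discard unused codebooks and indices. Induction gives $\Gamma_{\mc W^k}=W^k$, so $P_k\subseteq W^{k-1}$. Let $b$ be a large integer. Below, $o(1)$ refers to $b\to\infty$.

\emph{Step 1: rounding.}
For each $j$, draw an independent uniform $\theta_j\in[0,1)$. Replace each cumulative sum $\gamma$ of $p(\cdot|c_{A_j})$ by $\lfloor b\gamma+\theta_j\rfloor/b$. This gives a random kernel $\kappa_j(c_j|c_{A_j})$ whose values are multiples of $1/b$. It has mean $p(c_j|c_{A_j})$, is within $1/b$ of it, and has the same zeros when $b$ is large. The tuple $\kappa=(\kappa_j)$ takes finitely many values. For each value, choose maps $g_j(c_{A_j},\cdot)$ on $\mathbb Z_b$ that take the value $c_j$ exactly $b\kappa_j(c_j|c_{A_j})$ times.

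\emph{Step 2: shares.}
We introduce shares $Z_{ij}\in\mathbb Z_b$ for $i\in\Gamma_j\cup\{0\}$, which will satisfy
\begin{equation}\label{eq:share}
C_j=g_j\Big(C_{A_j},\sum_{i\in\Gamma_j\cup\{0\}}Z_{ij}\Big).
\end{equation}
Let $Z_i=(Z_{ij})_j$. Let $Q=(\kappa,Z_0)$, with $Z_0$ uniform and independent of $\kappa$. For $i\ne0$, let $d_i\ge1$ be the number of shares in $Z_i$, and put $s_i=d_i\log b-r_i$. This is nonnegative for large $b$.

Node $k$ acts on $(Z_{\Gamma_{\mc D_k}},Y_k,Q)$ as follows. It computes $C_{\mc D_k\cup\mc O_k}$ from (\ref{eq:share}), in increasing order of $j$. It draws $C_{\mc W_k\setminus\mc O_k}$ from its original conditional pmf given $(C_{\mc D_k\cup\mc O_k},Y_k)$. It then draws $Z_{W_k}$ uniformly among the solutions of (\ref{eq:share}) for $j\in\mc W_k\setminus\mc O_k$, and applies the original map $x_k$.

For $j\in\mc O_k$, the shares are uniform and have not been used before node $k$. So, given $\kappa$, the law of $(C,X,Y)$ is the original law with each factor on the right of (\ref{eq:L3}) replaced by $\kappa_j$. Its support is unchanged, which ensures that the required solutions exist. Each of the independent $\kappa_j$ occurs at most once as a factor, so averaging over $\kappa$ restores the original law exactly. In particular, the new parameters induce $p^*$. Conditioning on $\kappa$ changes entropies of $(C,X,Y)$ by $o(1)$, and $-\E\log\kappa_j(C_j|C_{A_j})=a_j+o(1)$.

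\emph{Step 3: compression.}
Fix a nonempty $T\subseteq W_k$, and condition on $(Z_{\Gamma_{\mc D_k}},Y_k,Q)$. Different equations (\ref{eq:share}) involve disjoint shares. For $j\in\mc W_k\setminus\mc T$, the equation involves a share in $Z_{W_k\setminus T}$, so it does not constrain $Z_T$. Given $C_{\mc W_k}$, therefore, $Z_T$ is uniform on a set of size
\[
b^{d(T)}\prod_{j\in\mc T\setminus\mc O_k}\kappa_j(C_j|C_{A_j}).
\]
This set depends on $C_{\mc W_k}$ only through $C_{\mc T}$. Also, $Z_T$ determines $C_{\mc T}$. Hence
\begin{align}
H(Z_T|Z_{\Gamma_{\mc D_k}},Y_k,Q)
&=H(C_{\mc T}|C_{\mc D_k\cup\mc O_k},Y_k)+d(T)\log b-a(\mc T\setminus\mc O_k)+o(1)\nonumber\\
&=H(C_{\mc T}|C_{\mc D_k},Y_k)+d(T)\log b-a(\mc T)+o(1)>s(T)\label{eq:s3}
\end{align}
for large $b$. The second equality uses (\ref{eq:L3}), and the inequality uses (\ref{eq:L2}).

\emph{Step 4: decoding.}
Let $S\subseteq P_k$ meet $\Gamma_{\mc D_k}$. The pair $(Z_{P_k\setminus S},Q)$ determines $C_{(\mc D_k\cup\mc B_k)\setminus\mc S}$. If $C_{\mc S}$ is also given, then $Z_S$ must solve (\ref{eq:share}) for all $j\in\mc S$. There are $b^{d(S)}\prod_{j\in\mc S}\kappa_j(C_j|C_{A_j})$ solutions. By (\ref{eq:L1}), for large $b$,
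\begin{equation}\label{eq:s4}
H(Z_S|Z_{P_k\setminus S},Y_k,Q)\le H(C_{\mc S}|C_{(\mc D_k\cup\mc B_k)\setminus\mc S},Y_k)+d(S)\log b-a(\mc S)+o(1)<s(S).
\end{equation}

Let $I_k$ be an inclusion-minimal minimizer of $\varphi(I)=H(Z_I|Y_k,Q)-s(I)$ over $I\subseteq W^{k-1}$. Minimality gives (\ref{eq:udec}). Submodularity gives
\[
\varphi(I_k\cap P_k)\le\varphi(P_k)+\varphi(I_k)-\varphi(I_k\cup P_k)\le\varphi(P_k).
\]
By (\ref{eq:s4}), the set $P_k\setminus I_k$ cannot then meet $\Gamma_{\mc D_k}$. So $\Gamma_{\mc D_k}\subseteq I_k$, and the operation of node $k$ has the form allowed in Corollary~\ref{cor:unstr}. It ignores the other variables in $Z_{I_k}$, so (\ref{eq:s3}) gives (\ref{eq:ucov}).
\end{IEEEproof}

\section{Compress-and-Compute for Relay Networks}\label{sec:relay}

Consider an ADMN with $N\ge3$, one source and one destination. Here $Y_1=M$ has entropy $R$, the channels do not depend directly on $Y_1$, and we require $X_N=M$. In the following bound the relays compress with a shared code, and the destination decodes only the sum of their descriptions.

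\begin{corollary}\label{cor:relay}
Fix $p(x_1)\prod_{k=2}^{N-1}p(\hat y_k,x_k|y_k)$, with all $\hat Y_k$ in a finite field $\F$. Put $\Sigma=\sum_k\hat Y_k$, and suppose that
\[
\gamma=\min_kH(\hat Y_k|Y_k)-H(\Sigma|X_1,Y_N)>0.
\]
Then every rate $R<\min\{I(X_1;\Sigma,Y_N),\,I(X_1;Y_N)+\gamma\}$ is achievable.
\end{corollary}
\begin{IEEEproof}
Let the first layer be a field that holds $(M,X_1)$, with $X_1$ independent of $M$. Let the second be $\F^{N-2}$, holding $(\hat Y_k)_k$. Put $s_1=\rho_1\log|G_1|$ and $s_2=\rho_2\log|\F|$. Each node $k<N$ chooses its own coordinate, and $[U]_{E_N}$ is $(M,X_1,\Sigma)$. Then (\ref{eq:cov}) reads $s_1<H(X_1)$ and $s_2<\min_kH(\hat Y_k|Y_k)$, while (\ref{eq:dec}) reads
\[
R+H(X_1|\Sigma,Y_N)<s_1,\quad H(\Sigma|X_1,Y_N)<s_2,\quad R+H(X_1,\Sigma|Y_N)<s_1+s_2.
\]
Take $s_1$ and $s_2$ close to their upper limits.
\end{IEEEproof}

Now consider the following diamond network with binary inputs $X_1,X_2,X_3$. Let $S,A,B$ be independent noise bits, with $S$ uniform and $\Pr(A=1)=\Pr(B=1)=\delta\in(0,1)$. The observations are
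\begin{equation}\label{eq:diamond}
Y_2=S,\qquad Y_3=S\oplus AX_1,\qquad Y_4=\big(A,\,B,\,B(X_2\oplus X_3)\big).
\end{equation}
The gain from linear codes here is of the kind found in \cite{KM,NG}. The main work is to bound the Lee--Chung rate for all choices of auxiliary variables.

\begin{theorem}\label{thm:gap}
The network (\ref{eq:diamond}) has capacity $\delta$, and Theorem~\ref{thm:main} achieves every $R<\delta$. For any $t\ge1$, every rate per use obtained by applying the Lee--Chung conditions (\ref{eq:L1})--(\ref{eq:L3}) to $t$ uses of the network satisfies $R\le2t\delta^2$.
\end{theorem}
\begin{IEEEproof}
In Corollary~\ref{cor:relay}, take independent uniform inputs and $\hat Y_k=(Y_k,X_k)\in\F_4$. Then $\Sigma=(AX_1,X_2\oplus X_3)$, $H(\hat Y_k|Y_k)=1$ and $H(\Sigma|X_1,Y_4)=1-\delta$. Thus $\gamma=\delta$ and $I(X_1;\Sigma,Y_4)=\delta$. Conversely, $\bs Y_4$ is a function of $(\bs S,\bs A,\bs B)$ and $(A_iX_{1,i})_i$. So $I(\bs M;\bs Y_4)\le n\delta$, and Fano's inequality gives $R\le\delta$.

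For the second claim, Theorem~\ref{thm:contain} lets us assume that (\ref{eq:udec}) and (\ref{eq:ucov}) hold for the $t$-use network. The network variables are now $t$-vectors, and $H(M)=tR$. All entropies and independence statements below are conditional on $Q$.

We first show that the relays decode nothing. The observation $Y_2$ is independent of $Z_{W_1}$. If $I_2\ne\emptyset$, we would have $H(Z_{I_2})<s(I_2)<H(Z_{I_2}|M)$, which is impossible. Next, write $I_3=\alpha\cup\beta$ with $\alpha\subseteq W_1$ and $\beta\subseteq W_2$. The observation $Y_3$ is independent of $Z_\alpha$, and $Z_\beta$ is independent of $(Z_\alpha,Y_3)$ given $Y_2$. Hence
\[
H(Z_{I_3}|Y_3)\ge H(Z_\alpha)+H(Z_\beta|Y_2)\ge s(I_3),
\]
and (\ref{eq:udec}) forces $I_3=\emptyset$.

Let $Z_{(j)}=Z_{I_4\cap W_j}$ for $j=1,2,3$. The vector $B$ is independent of $A$ and of all variables at nodes 1--3, and $H(Y_4|A,B)\le t\delta$. So, given $A$ and any of those variables, $Y_4$ carries at most $t\delta$ bits about the others. Combining this with (\ref{eq:udec}) and (\ref{eq:ucov}), we obtain
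\begin{align*}
H(Z_{(2)},Z_{(3)}|Z_{(1)},X_1,A)-t\delta
&\le H(Z_{(2)},Z_{(3)}|Z_{(1)},Y_4)\\
&\le H(Z_{(2)}|Y_2)+H(Z_{(3)}|Y_3)\\
&=H(Z_{(2)},Z_{(3)}|Z_{(1)},X_1,A,Y_2,Y_3).
\end{align*}
Since $(Z_{(2)},Y_2)$ is independent of $(Z_{(1)},X_1,A)$, it follows that
\begin{equation}\label{eq:small}
I(Z_{(2)};Y_2)\le t\delta.
\end{equation}

Because $X_4=M$, the message is a function of $(Z_{I_4},Y_4)$. Using (\ref{eq:udec}) and (\ref{eq:ucov}) again,
\[
H(M,Z_{(1)}|Z_{(2)},Z_{(3)},Y_4)\le s(I_4\cap W_1)\le H(Z_{(1)}|M).
\]
Therefore
\[
tR\le I(M,Z_{(1)};Z_{(2)},Z_{(3)},Y_4)\le I(X_1;Z_{(2)},Z_{(3)},Y_4|A).
\]
The value $A=0$ contributes nothing to the last term. For any other value $a$, the conditional mutual information is at most
\[
I(X_1;Z_{(2)},Y_3|A=a)+t\delta\le t-H(Y_2|Z_{(2)})+t\delta\le2t\delta.
\]
The first inequality holds because $(Z_{(2)},Y_2)$ is independent of $(X_1,A)$ and $Y_3=Y_2\oplus aX_1$. The second is (\ref{eq:small}). Finally $\Pr(A\ne0)\le t\delta$, so $tR\le2t^2\delta^2$.
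\end{IEEEproof}

In particular, the generalized decode-compress-amplify-and-forward bound of \cite{LC} attains at most a fraction $2\delta$ of the capacity of this network.

\section{A Stationary Extension and Its Converse}\label{sec:stat}

Call $p^*$ \emph{weakly achievable} if, for some sequence of codes, the joint type of $(\bs X^N,\bs Y^N)$ converges to $p^*$ in probability. This is empirical coordination in the sense of \cite{CPC}. It agrees with achievability when $p^*$ has full support. Otherwise it tolerates a vanishing fraction of symbols outside the support. A diagonal argument shows that the weakly achievable set is closed.

We use a stationarity constraint as in \cite{SS}. A relay may need both past and future observations, so each node receives a forward state and a backward state, as in Sch\"utzenberger's bimachines \cite{Sch}. A common reset symbol removes the need to coordinate the initial states.

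A \emph{stationary parameter set} has layers, submodules and $p(q)$ as before, and a symbol $q_0$ with $p(q_0)>0$. Node $k$ has finite states $S_k=(A_k,B_k)$ and $S_k'=(A_k',B_k')$, related by
\begin{equation}\label{eq:rec}
A_k'=f_k(A_k,Y_k,Q),\qquad B_k=g_k(B_k',Y_k,Q).
\end{equation}
The maps $f_k(\cdot,\cdot,q_0)$ and $g_k(\cdot,\cdot,q_0)$ must be constant. With $\tilde Y_k=(A_k,Y_k,B_k')$, the joint pmf has the form
\begin{equation}\label{eq:statjoint}
p(q)\prod_{k=1}^Np(y_k|x^{k-1},y^{k-1})\,p(a_k|s^{k-1})\,p(b_k'|s'^{\,k-1})\,p(u_k,x_k|v_k,\tilde y_k,q).
\end{equation}
Finally, $S^N$ and $S'^N$ must have the same law. The network is still used only once in (\ref{eq:statjoint}), and constant states give back (\ref{eq:joint}).

\begin{theorem}\label{thm:exact}
For any ADMN, $p^*$ is weakly achievable if and only if it is a limit of $(X^N,Y^N)$-marginals of stationary parameter sets that satisfy (\ref{eq:dec}) and (\ref{eq:cov}) with $\tilde Y_k$ in place of $Y_k$.
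\end{theorem}
\begin{IEEEproof}
Fix all parameters except $p(a_k|s^{k-1})$ and $p(b_k'|s'^{\,k-1})$. They define a stationary process indexed by $i\in\mathbb Z$. Let the $Q_i$ be i.i.d. For $k=1,\dots,N$ in turn, generate the $Y_{k,i}$ through the channel and solve (\ref{eq:rec}) with $S_{k,i}'=S_{k,i+1}$. Then draw the pairs $(U_{k,i},X_{k,i})$ conditionally independently from $p(u_k,x_k|v_k,\tilde y_k,q)$. The solution of (\ref{eq:rec}) is almost surely unique, since $q_0$ occurs infinitely often in both directions. Appendix~\ref{app:stat} proves the following.

\begin{lemma}\label{lem:stat}
The law of this process at one time has the form (\ref{eq:statjoint}), with $S^N$ and $S'^N$ equal in law. It is the only such pmf with the fixed parameters.
\end{lemma}

\emph{Achievability.}
Take a stationary parameter set that satisfies the inequalities. Condition its process on $Q_0=Q_{m+1}=q_0$, and keep the times $1,\dots,m$. The variables at time $i$ depend only on the randomness between the nearest resets strictly before and after $i$. By Lemma~\ref{lem:stat}, their law is thus within
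\begin{equation}\label{eq:edge}
(1-p(q_0))^{i-1}+(1-p(q_0))^{m-i}
\end{equation}
of the given pmf (\ref{eq:statjoint}).

Each $\tilde Y_{k,i}$ is now a function of $(Y_{k,j},Q_j)_{j\in[1:m]}$. We therefore have an ordinary parameter set for the $m$-use network, with submodules $E_k^m$. Its layers are the modules $G_\ell^m$ over the rings of $m\times m$ matrices over $\mc R_\ell$, with the same weights. Applying matrix units shows that every submodule has the form $K^m$, and $\sigma(K^m)=m\sigma(K)$.

For this parameter set, the left side of (\ref{eq:dec}) is at most
\[
\sum_{i=1}^mH(V_{k,i}\,|\,[V_{k,i}]_K,\tilde Y_{k,i},Q_i).
\]
Since the $U_{k,i}$ are drawn conditionally independently, the left side of (\ref{eq:cov}) equals
\[
\sum_{i=1}^mH([U_{k,i}]_K\,|\,V_{k,i},\tilde Y_{k,i},Q_i).
\]
By (\ref{eq:edge}), each sum divided by $m$ tends to its single-letter value. So Theorem~\ref{thm:main} applies for large $m$, and the average of the $m$ marginals of $(X^N,Y^N)$ is weakly achievable. Let $m\to\infty$ and use closedness.

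\emph{Converse.}
Take a code of length $m$ whose expected joint type is within $\epsilon$ of $p^*$. Let $G=\{0\}$, so that (\ref{eq:dec}) and (\ref{eq:cov}) are vacuous. Let $Q$ be binary with $p(q_0)=\epsilon/m$. Cut each run between resets, from the left, into blocks of length $m$. Apply the code on the complete blocks, and send fixed symbols elsewhere.

This has the form (\ref{eq:rec}), with strings of fewer than $m$ observations as states. The map $f_k$ appends $Y_k$, and erases the string when its length reaches $m$ or when $Q=q_0$. The map $g_k$ prepends $Y_k$ and keeps at most the first $m-1$ symbols, and it erases the string when $Q=q_0$. Then $(\tilde Y_k,Q)$ shows whether the current time lies in a complete block. If it does, $(\tilde Y_k,Q)$ also gives the position in the block and all of node $k$'s observations there.

By Lemma~\ref{lem:stat}, we obtain a stationary parameter set. A given time lies outside the complete blocks with probability at most $mp(q_0)=\epsilon$. By stationarity, the $m$ positions within a complete block are equally likely. Hence the $(X^N,Y^N)$-marginal is within $2\epsilon$ of $p^*$.
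\end{IEEEproof}

\section{Conclusion}\label{sec:concl}
Structured codes can be added to the unified coding theorem with one minimality condition per node. The resulting bound contains that of Lee and Chung and can exceed it by an arbitrary factor. We do not claim that Theorem~\ref{thm:main} is tight without states. With states it is tight for weak achievability, but the converse uses unbounded alphabets and gives no algorithm for computing the region. Continuous alphabets and lattice codes are not treated here.

\appendices
\section{Proof of Lemma~\ref{lem:hash}}\label{app:hash}
Let $L$ be a submodule, and suppose the entries of $\bs e\in(G/L)^n$ generate $K/L$. The map that sends a row in $\mc R_\ell^n$ to its product with the $\ell$th component of $\bs e$ is an additive homomorphism onto $K_\ell/L_\ell$. The rows are independent and uniform, so $h(\bs e)$ is uniform on $\widehat K/\widehat L$. Thus
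\begin{equation}\label{eq:coll}
\Pr(h(\bs e)=0)=|\widehat K/\widehat L|^{-1}=2^{-n(\sigma(L)-\sigma(K))+O(1)}.
\end{equation}
We also use the typical average lemma \cite{EK}: if $(\bs a,\bs b)$ is $\epsilon$-typical, then $-\frac1n\log p(\bs a|\bs b)$ lies between $(1-\epsilon)H(A|B)$ and $(1+\epsilon)H(A|B)$. Put $V=[U]_D$.

(a) The decoder looks for a unique sequence that is $\epsilon$-typical with $\bs W$ and has the given value of $h$. The true pair is atypical with exponentially small probability. For a competitor $\tilde{\bs v}\ne\bs v$, the entries of $\tilde{\bs v}-\bs v$ generate $K/D$ for some $K\supsetneq D$, and then $[\tilde{\bs v}]_K=[\bs v]_K$. For fixed $K$, there are at most $2^{n(1+\epsilon)H(V|[U]_K,W)}$ typical competitors of this kind. By (\ref{eq:coll}), the probability that some typical competitor has the same value of $h$ is at most
\[
\sum_{K\supsetneq D}2^{n[(1+\epsilon)H(V|[U]_K,W)-\sigma(D)+\sigma(K)]+O(1)}.
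\]
This is exponentially small when $\epsilon$ is small.

(b) Fix $(\bs v,\bs w)$. For $\bs u\in(G/E)^n$, let $\pi(\bs u)=\Pr([\bs U]_E=\bs u|\bs v,\bs w)$ if $(\bs u,\bs w)$ is $\epsilon$-typical, and let $\pi(\bs u)=0$ otherwise. Let $a$ be the total mass of $\pi$. The average of $1-a$ over $(\bs v,\bs w)$ is exponentially small.

Let $\pi_h$ be the image of $\pi$ under $h$. It is supported on the $c=|\widehat D/\widehat E|$ cosets $f$ contained in $h(\bs v)$. The distance to be bounded is at most $(1-a)+\frac12\sum_f|\pi_h(f)-a/c|$. By the Cauchy--Schwarz inequality and (\ref{eq:coll}),
\[
\E_h\Big(\sum_f|\pi_h(f)-a/c|\Big)^2\le c\,\E_h\sum_f\pi_h(f)^2-a^2
=\sum_{\bs u,\tilde{\bs u}}\pi(\bs u)\pi(\tilde{\bs u})\big(|\widehat D/\widehat K|-1\big).
\]
In each term, $K/E$ is generated by the entries of $\bs u-\tilde{\bs u}$, so $E\subseteq K\subseteq D$. The terms with $K=D$ vanish. For any other $K$, we have $[\tilde{\bs u}]_K=[\bs u]_K$. For fixed $\bs u$ with $\pi(\bs u)>0$, such sequences $\tilde{\bs u}$ have total mass at most
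\[
p([\bs u]_K|\bs v,\bs w)\le2^{-n(1-\epsilon)H([U]_K|V,W)}.
\]
The sum is therefore at most
\[
\sum_{E\subseteq K\subsetneq D}2^{n[\sigma(K)-\sigma(D)-(1-\epsilon)H([U]_K|V,W)]+O(1)}.
\]
For small $\epsilon$ this is exponentially small, uniformly in $(\bs v,\bs w)$. Jensen's inequality completes the proof.

\section{Proof of Lemma~\ref{lem:stat}}\label{app:stat}
Cut the time axis just before $i$. Call the variables at earlier times the past, and the others the future. We claim that, for $Q$ and the variables of nodes $1,\dots,k$, the past and the future are independent given $S_i^k=(S_{1,i},\dots,S_{k,i})$.

For $k=0$, this holds because the $Q_i$ are independent. Assume it for $k-1$. The channel is memoryless, so it remains true when $Y_k$ is included; call this statement $(*)$. Now $A_{k,i}$ is a function of the past in $(*)$, and $B_{k,i}$ is a function of the future. Conditioning on both preserves independence. Given both, node $k$'s variables on either side of the cut are functions of that side and of independent noise. This proves the claim.

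By $(*)$ at the cut before $i$, the state $A_{k,i}$ depends on the time-$i$ variables up to $Y_{k,i}$ only through $S_i^{k-1}$. By $(*)$ at the cut before $i+1$, the state $B_{k,i+1}$ depends on those variables and on $A_{k,i}$ only through $S_{i+1}^{k-1}$. This is the factorization (\ref{eq:statjoint}). Stationarity of the process shows that $S^N$ and $S'^N$ have the same law.

For uniqueness, take any pmf $\tilde p$ with the stated properties. Suppose inductively that it agrees with the process on the variables up to $Y_k$. Draw $\tilde A_1$ from $\tilde p(a_k|S_1^{k-1})$, using fresh randomness, and set $\tilde A_{i+1}=f_k(\tilde A_i,Y_{k,i},Q_i)$ along the process. By $(*)$, $\tilde A_i$ is independent of the time-$i$ variables up to $Y_{k,i}$, given $S_i^{k-1}$. The stationarity constraint on $\tilde p$ then shows, by induction on $i$, that $(S_i^{k-1},\tilde A_i)$ has law $\tilde p(s^{k-1},a_k)$ for all $i\ge1$.

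After the first reset, $\tilde A_i=A_{k,i}$. Letting $i\to\infty$ shows that $\tilde p(s^{k-1},a_k)$ is the corresponding law of the process. The same argument in reversed time identifies $\tilde p(s'^{\,k-1},b_k')$. By (\ref{eq:statjoint}), the two laws agree on the variables of node $k$, and hence up to $Y_{k+1}$. This completes the induction.

\end{document}
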